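# Selecting observers sequentially for source localization: near-optimal budgets in bounded-degree networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the observers of a diffusion are fixed in advance, almost linearly many may be needed to localize its source. We show that choosing them one at a time removes this obstacle in every connected network of bounded degree, although each node provides only one noisy observation. The network and the starting time are known, and the infection crosses each edge in unit time. The observed times carry i.i.d. noise of a fixed, known, but arbitrary distribution, which may hide each node with any probability less than one. For fixed $\epsilon$, $O(\log N\log\log N)$ of the $N$ nodes suffice to come within $\epsilon$ of the error probability obtained by observing all of them. For non-negative finite noise $O(\log N)$ suffice, which is optimal in the worst case. For $\epsilon\le 1/N$, a budget of $(\log(1/\epsilon))^{3+o(1)}$ suffices. Under exponential noise, and for $e^{-N^{1/4}}\le\epsilon\le N^{-5}$, we construct networks of maximum degree five in which the exponent 3 cannot be lowered.**

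***Keywords*—source localization, sequential selection, persistent noise, error exponent, graphs**

## I. Introduction

The origin of an epidemic or a rumor usually has to be inferred from the times at which a few nodes, the observers, were reached [1], [2]. Observations are costly, so one would like to know how many are needed and where to take them. In [1], observed times are delayed by exponential incubation periods. The subset that maximizes the smallest pairwise Chernoff distance is shown there to be optimal for vanishing noise, and observing all nodes serves as a benchmark for each topology. Non-negligible noise is examined by simulation, and other distributions are left open. No criterion for a small fixed subset can approach this benchmark in general: in a binary tree with $N$ nodes, $\Omega(N/\log^2N)$ fixed observers are needed.

Selecting each observer in light of the earlier observations is proposed in [3] and evaluated experimentally in [4]. Without noise, $O(\Delta\log N)$ sequential observations suffice in any network of maximum degree $\Delta$ [5]. Random transmission delays are analyzed on the path in [6], and asymptomatic nodes on random trees in [7]. In binary search on graphs, noisy direction queries find a target at logarithmic cost [8], [9], but a query can be repeated with fresh noise. Permanent noise is treated in [10] for trees, with a fault probability that is small in terms of the degree. General identification problems with persistent noise are studied in [11], where the cost is compared with that of the best policy.

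We keep the diffusion model of [1] and allow any noise distribution. A node has only one incubation period, so asking it again gives nothing new. The few nodes that a noiseless search would consult may therefore be late or silent, and they may be bottlenecks of the network.

Our main result is that informative substitutes for these nodes can always be found. For bounded degree and fixed noise, we give a rule that comes within $\epsilon$ of the benchmark with
$$O\big(\log(N/\epsilon)\,\log\log(N/\epsilon)\,\log^2(1/\epsilon)\big)$$
observers. No further assumption on the topology is needed, and there is no threshold on the noise level. For fixed $\epsilon$ and non-negative finite noise, we reduce the budget to $O(\log N)$.

We also give lower bounds for exponential noise. They show that order $\log N$ is necessary for small fixed $\epsilon$. For very small $\epsilon$, the cube of $\log(1/\epsilon)$ is necessary up to $\log\log$ factors. This contrasts with repeatable queries, whose cost is linear in $\log(1/\epsilon)$ [9].

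## II. Source localization model

The network is a known connected undirected graph with node set $V$, $N\ge3$ nodes and degrees at most $\Delta$. We write $D=\Delta+1$, $d$ for the graph distance, and $B(v,a)=\{u:d(u,v)\le a\}$. Logarithms are natural unless a base is shown.

The source $S$ is drawn from a known prior and starts the diffusion at time 0. Node $v$ is infected at time $d(v,S)$. If it is later selected as an observer, it reports
$$x_v=d(v,S)+n_v .$$
The variables $n_v$ are i.i.d., independent of $S$, and have a known distribution on $\mathbb R\cup\{\infty\}$. The value $\infty$ represents a node that never shows symptoms. We assume only that $P(n_v<\infty)>0$, and fix $\alpha$ such that
$$\kappa=P(\alpha<n_v\le\alpha+1)>0 .$$
For exponential noise of rate $\lambda$ we take $\kappa=1-e^{-\lambda}$. With $F=P(n_v\le\alpha)$, every integer $a$ satisfies
$$P(x_v\le a+\alpha\mid S=s)\ \begin{cases}\ge F+\kappa,& d(v,s)<a,\\ \le F,& d(v,s)\ge a.\end{cases}\tag{1}$$

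A *rule with budget $r$* selects at most $r$ distinct observers $o_1,o_2,\dots$, each depending on the previous observations. Let $O_t=\{o_1,\dots,o_t\}$, and let $\mu_t$ be the posterior of $S$ after $t$ observations. Given $S$ and these observations, the noise variables outside $O_t$ are still i.i.d. with their original distribution.

We say that $v$ *separates* $s$ and $s'$ if $d(v,s)\ne d(v,s')$. By (1), the two distributions of $x_v$ are then at total variation distance at least $\kappa$. Their Bhattacharyya coefficient is thus at most $\sqrt{1-\kappa^2}\le e^{-\gamma}$, where $\gamma=\kappa^2/2$. Let $\sigma_t(s,s')$ count the nodes of $O_t$ that separate $s$ and $s'$. By Bayes' rule,
$$\sqrt{\mu_t(s)\mu_t(s')}\;e^{\gamma\sigma_t(s,s')}\quad\text{is a supermartingale.}\tag{2}$$
This is a sequential form of the Chernoff bound used in [1]. We will also use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, and the maximal inequality: a non-negative supermartingale started at $y$ ever reaches $y'$ with probability at most $y/y'$.

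Let $P_e$ be the error probability of the maximum a posteriori estimator based on the selected observers, and $P_e^*$ the one based on all nodes. We call a rule *$\epsilon$-sufficient* if it names a node $\tilde s$ such that, with probability at least $1-\epsilon$, no unobserved node separates $\tilde s$ and $S$. The following is the usual simulation argument for approximate sufficiency [12].

*Lemma 1:* An $\epsilon$-sufficient rule has $P_e\le P_e^*+\epsilon$.

*Proof:* At each unobserved node $v$, fill in $d(v,\tilde s)$ plus fresh noise, and apply the estimator for all nodes. The fresh noise can be coupled to equal the true unobserved noise. The completed vector then equals the true one with probability at least $1-\epsilon$. The maximum a posteriori estimator does at least as well as this one. ∎

## III. Observer node selection

Our rules have two stages. A search first makes it likely that the source is itself one of the observers. The observed nodes then form a short list of candidates, which are compared with each other.

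### A. Informative nodes

For a distribution $\nu$ on $V$, define the median distance of a node and its uncertainty,
$$m(v)=\min\{a\in\mathbb Z:\nu(B(v,a))\ge\tfrac12\},\qquad \phi(v)=\nu\{s:d(v,s)\ne m(v)\}.$$
Every distance other than $m(v)$ has probability at most $1/2$. Hence, for independent samples $s,s'$ from $\nu$,
$$P(v\text{ separates }s\text{ and }s')\ge\phi(v)/2.\tag{3}$$

We call $v$ *pivotal* if $\phi(v)\ge1/(2D)$. Let $Z$ be the set of local minima of $m$, i.e., the nodes with no neighbor of smaller median distance.

Part (i) of the next lemma is in the spirit of the noiseless halving arguments of [5], [8]. Part (ii) is what overcomes persistent noise: if there are few pivotal nodes, then some source candidate is itself informative.

*Lemma 2:* Suppose that $\nu(v)<1/2$ for all $v$, and let $H$ be the number of pivotal nodes.

(i) Every $z\in Z$ has a pivotal node in $B(z,1)$.

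(ii) There are nodes $w$, $z\in Z$ and $y\in B(z,1)$, with $\nu(w)>0$, such that the *cell* $Q=B(y,m(z)-1)$ satisfies
$$\nu(Q)\ge\frac1{2D^2H},\qquad Q\cup B(z,m(z)-1)\subseteq B(w,m(w)-1).\tag{4}$$

*Proof:* The assumption gives $m\ge1$ everywhere. The ball $B(z,m(z))$ is covered by the at most $D$ balls $B(y,m(z)-1)$ with $y\in B(z,1)$. One of them has mass at least $1/(2D)$. Its center is pivotal because $m(y)\ge m(z)$. This proves (i), and shows that $|Z|\le DH$.

Let $v^*$ minimize $m$, and put $m^*=m(v^*)$ and $A=B(v^*,m^*)$. For $w\in A$ we have $A\subseteq B(w,2m^*)$, so $m(w)\le2m^*$. Starting at $w$, move to neighbors of smaller median distance until some $z\in Z$ is reached. Then
$$d(w,z)\le m(w)-m(z)\le m^*\le m(z).\tag{5}$$

Let $y$ be the neighbor of $z$ on a shortest path to $w$, or $y=z$ if $w=z$. By (5), $w$ lies in $B(y,m(z)-1)$. Both $y$ and $z$ are within distance $m(w)-m(z)$ of $w$, which gives the inclusion in (4).

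Thus every $w\in A$ is assigned to one of at most $D^2H$ pairs $(z,y)$, and lies in the corresponding cell. Since $\nu(A)\ge1/2$, some pair is assigned mass at least $1/(2D^2H)$. Choose any $w$ of positive mass assigned to it. ∎

### B. Comparing a list of candidates

*Lemma 3:* Let $0<\delta\le1/2$. Suppose that the observations made so far determine a list of at most $\ell$ nodes that misses $S$ with probability at most $\delta'$. Then $O(\kappa^{-2}\ell\log(1/\delta))$ further observers give a $(\delta'+2\delta)$-sufficient rule.

*Proof:* Group the list into classes of nodes that no unobserved node separates. While there are $j\ge2$ classes, hold a *match* between the two classes $A,A'$ of least posterior mass. In a match, observe nodes that separate $A$ from $A'$ until either no such node remains, or one of the two has mass below $\delta/\ell$ and is deleted. Then regroup the list.

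Each match lowers the number of classes, so there are at most $\ell$ matches. The probability that $S$ is ever deleted is therefore at most $\delta$. If $S$ survives, any member of the final class can serve as $\tilde s$.

At the start of a match, $\sqrt{\mu(A)\mu(A')}\le1/j$. Members of a class give the same distribution to all future observations. As in (2), each observation of the match thus multiplies the expectation of $\sqrt{\mu(A)\mu(A')}$ by at most $e^{-\gamma}$. Given the past, the length $T$ of the match satisfies
$$P(T>t)\le\frac{\ell}{j\delta}\,e^{-\gamma t},\qquad t=0,1,\dots$$
Hence $\gamma(T-1)$ is stochastically dominated by $\log(\ell/(j\delta))$ plus a standard exponential variable.

The values of $j$ are distinct, and $\sum_{j\le\ell}\log(\ell/j)\le\ell$. A sum of $\ell$ independent standard exponentials exceeds $2\ell+2\log(1/\delta)$ with probability at most $2^\ell e^{-\ell}\delta\le\delta$. Except with probability $\delta$, the total length is therefore at most
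$$\ell+\gamma^{-1}\big(3\ell+(\ell+2)\log(1/\delta)\big).$$
We cut the procedure off at this length. ∎

### C. Selection for arbitrary noise

We now describe the search. Given $\epsilon$, set
$$\delta=\frac\epsilon5,\qquad K=\frac4{\kappa^2}\log\frac N{\delta^3},\qquad \eta=\min\Big\{\frac\kappa2,\frac1{2D}\Big\},\qquad\theta=\frac1{4D^3K}.$$

Let $\nu_t$ be $\mu_t$ conditioned on $V\setminus O_t$, and compute $m_t$ and $\phi_t$ from $\nu_t$. The search halts if $\mu_t(V\setminus O_t)=0$, or if
$$\sum_{v\in O_t}\phi_t(v)>K.\tag{6}$$
Otherwise it takes the first applicable step below, breaking ties in a fixed order.

1. If some $w$ has $\nu_t(w)\ge1/2$, observe $w$.
2. If some unobserved $v$ has $\phi_t(v)\ge\eta$, observe $v$.
3. Observe the node $w$ given by Lemma 2(ii) for $\nu_t$. We say that this step *uses* the cell $Q$.

In a step of type 3, all pivotal nodes are already observed. Since (6) fails, there are at most $2DK$ of them. Also, $w$ is unobserved because $\nu_t(w)>0$. Consequently,
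$$\nu_t(Q)\ge\theta,\qquad \nu_t\big(B(w,m_t(w)-1)\big)\le\phi_t(w)<\eta.\tag{7}$$
Each step takes a number of arithmetic operations and likelihood evaluations that is polynomial in $N$.

*Theorem 1:* Consider any network, prior and noise as in Section II. Let $0<\epsilon\le1/2$ and $L=\log(N/\epsilon)$. There is a deterministic $\epsilon$-sufficient rule with budget
$$r=O\!\left(\frac{\Delta^3}{\kappa^6}\;L\,\log\frac{\Delta L}{\kappa}\;\log^2\frac1\epsilon\right),\tag{8}$$
where the constant is absolute. In particular, $P_e\le P_e^*+\epsilon$.

*Proof:* Let $\tau\le N$ be the first time at which the search halts or $S\in O_t$. Let $\mathcal G_t$ be generated by the first $t$ observations and the indicators of the events $o_u=S$, $u\le t$. For $t<\tau$, the distribution of $S$ given $\mathcal G_t$ is $\nu_t$. In bounding $\tau$, we let $\nu_t$ denote this conditional distribution at all times. Then $\nu_t(A)$ is a martingale for every set $A$.

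Fix $t_0$ and condition on $\mathcal G_{t_0}$, with $\tau>t_0$. We bound the expected number of steps of each type in $[t_0,\tau)$.

*Steps of types 1 and 2.* A step of type 1 observes the source with probability at least $1/2$, so their expected number is at most 2.

For an unobserved $v$, let $p_s$ be the distribution of $x_v$ under source $s$, and let $\bar p$ be its mixture under $\nu_t$. Take $s,s'$ independent with distribution $\nu_t$. Pinsker's inequality, the triangle inequality and (3) bound the mutual information between $S$ and $x_v$ from below by
$$2\,\mathbb E\,\mathrm{TV}(p_s,\bar p)^2\ge\tfrac12\,\mathbb E\,\mathrm{TV}(p_s,p_{s'})^2\ge\kappa^2\phi_t(v)/4 .$$
The entropy of $\nu_{t_0}$ is at most $\log N$. Therefore
$$\mathbb E\sum_{t_0\le t<\tau}\phi_t(o_{t+1})\le4\kappa^{-2}\log N\le K,\tag{9}$$
and the expected number of steps of type 2 is at most $K/\eta$.

*Few distinct cells are used.* Fix a node $v$ and a time $t$, and let $A=\{s:d(v,s)\ne m_t(v)\}$. If $\nu_u(A)<1/(2D)$ at a time $u\ge t$, then $m_u(v)=m_t(v)$ and $v$ is not pivotal at time $u$. By the maximal inequality, given $\mathcal G_t$, the probability that $v$ is pivotal at any time from $t$ on is at most $2D\phi_t(v)$.

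Let $Y$ be the set of nodes that are pivotal at some step of type 3 in $[t_0,\tau)$. Each of them was observed before that step. Apply the preceding bound at time $t_0$ to the nodes of $O_{t_0}$, and at the time of selection to later observers. The failure of (6) at $t_0$, together with (9), gives
$$\mathbb E|Y|\le2D(K+K)=4DK.$$

A used cell is determined by $z$, $y$ and the number $a=m_t(z)$. By Lemma 2(i), $z$ is within distance one of a node that has entered $Y$ by that step. By (4) and (7),
$$\nu_t\{s:d(z,s)=a\}\ge\tfrac12-\eta\ge\tfrac13 .$$
Condition on the history at the time a node enters $Y$, and fix $z$ within distance one of it. The spheres around $z$ have total mass 1. By the maximal inequality, the expected number of them that have mass at least $1/3$ then or later is at most 3. There are at most $D^2$ choices of $(z,y)$ for each node of $Y$. The expected number of distinct cells used is thus at most
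$$3D^2\,\mathbb E|Y|\le12D^3K.\tag{10}$$

*Each cell is used few times.* For a fixed set $Q$, the process $\psi_t=\log(1+\nu_t(Q)/\theta)$ is a supermartingale with values in $[0,\log(1+1/\theta)]$.

Condition on $\mathcal G_t$ at a step that uses $Q$ and observes $w$. Let $E$ be the event $x_w\le m_t(w)+\alpha$. By (1), (4) and (7),
$$P(E\mid S\in Q)\ge F+\kappa,\qquad P(E)\le F+\eta\le F+\kappa/2 .$$
The ratio $\rho=(\theta+\nu_{t+1}(Q))/(\theta+\nu_t(Q))$ has mean 1, and
$$\mathbb E[(\rho-1)\mathbb I_E]=\frac{\nu_t(Q)}{\theta+\nu_t(Q)}\big(P(E\mid S\in Q)-P(E)\big)\ge\frac\kappa4 .$$
Pinsker's inequality, applied to the probability measure with density $\rho$, gives $-\mathbb E\log\rho\ge\kappa^2/8$. So each use of $Q$ lowers $\psi_t$ by at least $\kappa^2/8$ in expectation. Given the history at its first use, the expected number of uses of $Q$ is at most $8\kappa^{-2}\log(1+1/\theta)$.

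Combining this with (10), we obtain
$$\mathbb E[\tau-t_0\mid\mathcal G_{t_0}]\le W:=2+\frac K\eta+\frac{96D^3K}{\kappa^2}\log\Big(1+\frac1\theta\Big).$$
This holds for every $t_0$. Markov's inequality on successive blocks gives $P(\tau>\ell)\le\delta$ for
$$\ell=\lceil2W\rceil\,\lceil\log_2(1/\delta)\rceil .$$

*Halting is safe.* By (2),
$$\Psi_t=\sum_{s,s'}\sqrt{\mu_t(s)\mu_t(s')}\,e^{\gamma\sigma_t(s,s')}$$
is a supermartingale with respect to the observations, and $\Psi_0\le N$. Except with probability $\delta$, it stays below $N/\delta$.

Suppose that $\Psi_t<N/\delta$ and $\mu_t(V\setminus O_t)>\delta$. For independent samples $s,s'$ from $\mu_t$ conditioned on $V\setminus O_t$, we then have $\mathbb E\,e^{\gamma\sigma_t(s,s')}\le\Psi_t/\delta^2<N/\delta^3$. Jensen's inequality and (3) give
$$\sum_{v\in O_t}\phi_t(v)\le2\,\mathbb E\,\sigma_t(s,s')<\frac2\gamma\log\frac N{\delta^3}=K,$$
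so the search does not halt at time $t$. The probability that it halts with both $\mu_t(V\setminus O_t)\le\delta$ and $S\notin O_t$ is at most $\delta$.

Run the search for at most $\ell$ steps. We have shown that the observed nodes include $S$ except with probability $3\delta$. Lemma 3, applied to this list, gives a $5\delta$-sufficient rule with budget $O(\kappa^{-2}\ell\log(1/\delta))$, which is (8). ∎

Some dependence on the degree is necessary. In a star, a rule with budget $r$ identifies at most $r+2$ sources, even without noise.

Theorem 1 also applies to the vanishing-noise criterion. For exponential noise and the uniform prior, [1, Theorem 1] gives $\lambda^{-1}\log P_e^*\to-C(N)$ as $\lambda\to\infty$. Here $\lambda C(N)$ is the smallest pairwise Chernoff distance when all nodes are observed.

*Corollary 1:* Assume exponential noise and the uniform prior. For every integer $c\ge1$ there is a rule, independent of $\lambda$, with budget $O(\Delta^3(c\log N)^3\log(\Delta c\log N))$ and
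$$\limsup_{\lambda\to\infty}\frac{\log P_e}{\lambda}\le-\min\{C(N),c\}.$$

*Proof:* Take the rule of Theorem 1 for rate $\log N$ and $\epsilon=N^{-c}/5$. With exponential noise the posterior, and hence the rule, depends only on the integer parts of the observations.

At this rate, each combination of a source and a vector $(\lfloor n_v\rfloor)_{v\in V}$ with sum below $c$ has probability at least $N^{-c}(1-1/N)^N>\epsilon$. The rule therefore succeeds on every such combination. At rate $\lambda\to\infty$, with $N$ and $c$ fixed, the remaining combinations have probability $O(e^{-\lambda c})$. Lemma 1 completes the proof. ∎

### D. Selection for finite incubation periods

When the noise is non-negative, an early observation excludes candidates with certainty. We use this to remove the factor $\log\log N$. The search uses multiplicative weights, as in [8], [9], but explores a larger neighborhood where those methods would repeat a query.

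*Theorem 2:* Suppose that $0\le n_v<\infty$ almost surely. For every $\epsilon>0$ there is a constant $c_1$, depending only on $\Delta$, $\epsilon$ and the noise distribution, such that every network and prior admit an $\epsilon$-sufficient rule with budget $c_1\log N$.

*Proof:* Choose an integer $k_0\ge0$ with $P(n_v>k_0)\le1/(2D^3)$. Call $v$ *late* if $n_v>k_0$, and call the connected components of late nodes *clusters*. Let $b\ge D^{k_0+1}$ be an integer, to be fixed below.

Give each node weight 1 and run $n=\lceil10\log_2N\rceil$ rounds. In each round, choose a ball $B(v,a)$ of smallest radius that carries at least half of the weight. If $v$ is the center for the $i$th time, observe the $ib$ nodes closest to $v$ in a fixed order, or all nodes if $ib>N$. At most $b$ of them are new. Then update the weights as follows.

- If one of these nodes, $u$, has $x_u<a$, set all weights outside $B(u,a-1)$ to zero. This does not affect $S$.
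- Otherwise, halve the weights in $B(v,a)$. If $S\in B(v,a)$, call the round a *penalty*.

In both cases the total weight is multiplied by at most $3/4$, in the first case because $a$ is minimal. The number $J$ of penalties satisfies $2^{-J}\le N(3/4)^n$, so $J>0.3n$.

Consider a penalty at the $i$th visit to $v$, after which $S$ is still unobserved. Let $j=\lfloor\log_D(ib)\rfloor$. All of $B(v,j)$ has been observed, so $j<d(v,S)\le a$. The nodes at distances $k_0+1,\dots,j$ from $v$ on a shortest path to $S$ report at least $a$, so they are late. Charge the penalty to their cluster.

If this cluster has $k$ nodes, then $v$ is within distance $k_0+1$ of it, and $ib<D^{k+k_0+1}$. The pair $(v,i)$ determines the round. A cluster of size $k$ is therefore charged at most $kD^{k+2k_0+2}/b$ times, and is not charged unless $k>\log_Db-k_0-1$.

For the analysis, whenever a late node is observed, reveal the noise on its whole cluster and on the neighbors of that cluster. The unrevealed noise stays i.i.d., and each new cluster consists of previously unrevealed nodes. A node lies in at most $D^{2k}$ connected sets of size $k$, since each is traced by a walk around a spanning tree. Thus each of the at most $bn$ observations meets a new cluster of size $k$ with conditional probability at most $(2D)^{-k}$. The expected number of charged penalties is at most
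$$n\,D^{2k_0+2}\sum_{k>\log_Db-k_0-1}k\,2^{-k}.$$

Choose $b$, independently of $N$, so that this is at most $0.1\epsilon n$. If $S$ is never observed, more than $0.3n$ penalties are charged, which has probability at most $\epsilon/3$. Apply Lemma 3 with $\ell=bn$ and $\delta=\epsilon/3$. ∎

## IV. Lower bounds for specific networks

In this section the prior is uniform and the noise is exponential with a fixed rate $\lambda$, as in [1]. Rules may be randomized, and constants may depend on $\lambda$.

*Theorem 3:* Fix $\epsilon<1-e^{-\lambda}$, and consider the complete binary tree of sufficiently large depth $h$. Achieving $P_e\le P_e^*+\epsilon$ requires a budget $r>h/4-1$. If the observers are fixed in advance, it requires $r\ge(1-e^{-\lambda}-\epsilon)N/(h+1)^2$.

*Proof:* With probability $1-e^{-\lambda}$ the source reports a time below 1, which no other node can do. The rule must therefore succeed with probability at least $1-e^{-\lambda}-\epsilon$. We may give it exact distances and assume that it is deterministic. Its success probability is then at most the number of possible answer sequences divided by $N$.

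Let $l_t$ be the largest depth of a common ancestor of $S$ and a node of $O_t$. The sequence
$$0\le l_1\le\dots\le l_r\le\operatorname{depth}(S)\le h$$
determines all answers. Indeed, by induction it determines the ancestor of $S$ at depth $l_t$, and hence the deepest common ancestor of $S$ and $o_t$. If $r+1\le h/4$, there are at most $\binom{h+r+1}{r+1}\le(5e)^{h/4}<1.93^h$ such sequences, while $N\ge2^h$.

For fixed observers, the answers are determined by the depth of $S$ and its deepest ancestor on a path from the root to an observer. This leaves at most $r(h+1)^2$ possibilities. ∎

For bounded degree and $\epsilon\le1/N$, the budget (8) is $O(\log^3(1/\epsilon)\log\log(1/\epsilon))$. We now show that the cube is necessary. With $k=\log(1/\epsilon)$, we build a network with about $k$ groups of about $k$ suspects each. Noise of probability larger than $\epsilon$ can hide everything that the source shares with other suspects. Each suspect must then be checked separately, at a cost of about $k$ observations.

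*Theorem 4:* Let $N$ be sufficiently large and $e^{-N^{1/4}}\le\epsilon\le N^{-5}$. There is a network with $N$ nodes and maximum degree 5 in which every rule with $P_e\le P_e^*+\epsilon$ has budget
$$r=\Omega\!\left(\frac{\log^3(1/\epsilon)}{(\log\log(1/\epsilon))^8}\right).$$

*Proof:* Put $k=\log(1/\epsilon)$, so that $k^4\le N\le e^{k/5}$. Let $q=2^h$ and $R=4h^2$, with $h$ chosen below.

*The network.* All trees in the construction are complete binary trees.

- Two trees $M$ and $M'$, of depths $h$ and $3h$, share their root. For $i=1,\dots,q$, the $i$th leaf of $M$ is joined to a node $g_i$ by a path of length $R$, called a *leg*.
- Each $g_i$ is the root of a tree $T_i$ of depth $h$. The $q^2$ leaves of these trees are the *suspects*. Each suspect $s$ is joined to its own leaf $p_s$ of $M'$ by a path of length $R+5h-1$, called a *connector*. A path with at least $k^2$ further nodes, the *tail* of $s$, hangs from $p_s$.
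- Each $g_i$ is also the root of a tree $U_i$ of depth $h$ whose edges are replaced by paths of length $4h$. Its $j$th leaf is $y_{ij}$, and we identify $y_{ij}$ with $y_{ji}$. Each of these leaves is joined to its own, otherwise unused, leaf of $M'$ by a path of length $4h$, called a *stem*.

The maximum degree is 5, and there are $O(q^3)$ nodes outside the tails. The trees $U_i$ make the groups equidistant, and the stems prevent most nodes of these trees from revealing the group of the source.

*Distances.* Fix a suspect $s\in T_i$, and let $|v|$ be the distance of $v$ from the root of its tree. For $v\in U_j$, $j\ne i$, let $e(v)$ be the distance in $U_j$ from $v$ to the path between $g_j$ and $y_{ij}$. We claim that on $T_i\cup U_i$ the distance from $s$ is the distance within this tree, and that for $j\ne i$,
$$d(s,v)=\begin{cases}
R+h+d_M(\text{leaf }i,v),& v\in M,\\
R+2h+|v|-\mathbb I_{\{v=p_s\}},& v\in M',\\
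2R+h+|v|,& v\in T_j,\\
2R+h-|v|+2\min\{e(v),4h\},& v\in U_j,
\end{cases}\tag{11}$$
where $d_M$ is the distance within $M$.

Each value is the length of a walk from $s$. In the last line, the two walks enter $U_j$ at $y_{ij}$ and through a stem, respectively. The values agree at shared nodes and change by at most one along each edge of the trees. At the two ends of a joining path they are as follows.

- On a leg, they are $h$ and $R+h$, or else $2R+h$ and a number in $[R+h,R+3h]$.
- On a stem, they are $R+5h$ and one of $R+h$, $R+9h$.
- On a connector, they are $0$ and $R+5h-1$, or else $R+5h$ and a number in $[2,2R+2h]$.

In every case the difference is at most the length of the path. No shorter walks exist, which proves the claim.

Let $\bar d(v)$ be the largest distance from $v$ to a suspect, and call $\bar d(v)-d(s,v)$ the *deficit* of $v$ for $s$. By (11), it is 1 on the tail of $s$ and 0 on the other tails. It is also 0 on $M'\setminus\{p_s\}$, on $T_j$ for $j\ne i$, and at nodes of $U_j$ with $e(v)\ge4h$. It vanishes along any joining path whose two ends have deficit 0.

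The remaining nodes lie in $M$, the legs, $T_i$ and its connectors, or $U_i$ and its stems, apart from at most $2R+1$ nodes in each other $U_j$. There are $O(qR)$ of them, each with deficit at most $2R+2h$. The total deficit outside the tail of $s$ is therefore at most $\Gamma=c_0qh^4$, for an absolute constant $c_0$.

Choose the largest $h$ with $\lambda\Gamma\le k/4$. Then $q=\Theta(k/\log^4k)$. For large $k$, the tails can be lengthened so that the network has exactly $N$ nodes.

*Observing all nodes.* For a suspect $s$, let $[s]$ be the set of nodes outside the tails that have the same distance as $s$ to every $p_{s'}$. By (11), these sets are disjoint.

Every $u\notin[s]$ is separated from $s$ by at least $k^2-1$ nodes. If $u$ is outside the tails, an entire tail separates them. If $u$ lies on a tail, at most one node of that tail fails to separate them. Writing $\mu$ for the posterior given all nodes, we obtain from (2)
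$$\mathbb E\big[\mathbb I_{\{S\text{ is a suspect}\}}\,\mu(V\setminus[S])\big]=\sum_{s}\sum_{u\notin[s]}\mathbb E[\mu(s)\mu(u)]\le Ne^{-\gamma(k^2-1)}.\tag{12}$$

*Observing $r$ nodes.* Let $\hat s$ be the estimate of a rule with budget $r\le q^2k/(8\lambda)$. Let $r_s$ be the number of its observers on the tail of $s$, and let $E$ be the event that $S$ is a suspect and $\hat s\notin[S]$.

Consider the auxiliary distribution $P_0$ under which $x_v=\bar d(v)+n_v$. On its support, the likelihood ratio of source $s$ to $P_0$ is $e^{-\lambda\Sigma}$, where $\Sigma\le\Gamma+r_s$ is the total deficit of the observed nodes. In every run, at least $q^2-1$ suspects have $\hat s\notin[s]$, and one of them has $r_s\le2r/q^2$. Hence
$$P(E)\ge\frac1N\,\mathbb E_0\sum_{s:\,\hat s\notin[s]}e^{-\lambda(\Gamma+r_s)}\ge\frac{e^{-k/2}}N.\tag{13}$$

Finally, $P_e-P_e^*=\mathbb E[\max_u\mu(u)-\mu(\hat s)]$. The integrand is non-negative, and $\max_u\mu(u)\ge1/N$. Restricting the expectation to $E$ and using (12) and (13), we get
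$$P_e-P_e^*\ge\frac{e^{-k/2}}{N^2}-Ne^{-\gamma(k^2-1)}\ge e^{-0.9k}-e^{k/5-\gamma(k^2-1)}>\epsilon$$
for large $k$. The budget must therefore exceed $q^2k/(8\lambda)=\Omega(k^3/\log^8k)$. ∎

## V. Conclusion

We have shown that, for unit-time propagation from a known starting time, a nearly logarithmic number of sequential observers is almost as good as observing every node. This holds in every connected network of bounded degree, for every known i.i.d. noise that is finite with positive probability. For exponential noise, the worst-case budget is of order $\log N$ for small fixed $\epsilon$. It is $(\log(1/\epsilon))^{3+o(1)}$ for $e^{-N^{1/4}}\le\epsilon\le N^{-5}$ and degree bound at least five.

We have not determined the optimal budget between these two ranges, or whether the factor $\log\log N$ is needed for some noise distribution. The powers of $\Delta$ and $\kappa$ in (8) are not claimed to be optimal. Unknown starting times and random transmission delays lie outside the model treated here.
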